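# One Predictor Step Can Make a Non-Interior Path-Following Method Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract** The non-interior predictor–corrector method of Burke and Xu accepts any predictor step that lands in its neighborhood of the central path, and then lowers the smoothing parameter until the neighborhood test fails. We ask whether such a step can do harm. With the predictor deleted, a short corrector step and a well centered start, the method needs $O(\sqrt n\log(\mu_0/\epsilon))$ iterations on every monotone linear complementarity problem. We construct self-dual linear programs of polynomial bit length on which the full method, started at a certain point of the central path, accepts its first predictor step and then needs $\Omega(2^{n/4})$ iterations to reduce the residual to $1/4$. A second family has symmetric positive definite matrices and satisfies all hypotheses of Burke and Xu's linear and quadratic convergence theorems. It forces $2^{\Omega(n)}$ iterations from every nearly central start with a sufficiently large smoothing parameter, and from the origin with a moderate one. The lower bounds hold for all corrector parameters, and for every norm, neighborhood width and predictor backtracking factor satisfying a mild size condition. They concern the method as published, which does not rescale the problem.

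**Key Words** linear complementarity, smoothing methods, predictor–corrector methods, iteration complexity

## 1 INTRODUCTION

A matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$ define the *linear complementarity problem*

**LCP$(q,M)$:** Find $z=(x,y)$ such that
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1.1}$$

The problem is *monotone* if $x^TMx\ge0$ for all $x$. Its *central path* consists of the positive pairs with $y=Mx+q$ and $x_iy_i=\mu^2$ for all $i$, where $\mu>0$. Non-interior methods follow this path without keeping the iterates positive. They apply Newton's method to the map $\Phi(z,\mu)$ with components $\phi(x_i,y_i,\mu)$, where
$$\phi(a,b,\mu)=a+b-\sqrt{(a-b)^2+4\mu^2}$$
is the Chen–Harker–Kanzow–Smale function.

Burke and Xu [2, 3] gave a predictor–corrector method of this kind. It converges globally linearly when $M$ is a $P_0$ matrix and two hypotheses hold: (A) the part of the neighborhood with $\mu\le\mu_0$ is bounded, and (B) the inverse Jacobians are uniformly bounded there. If the solution is also strictly complementary, the convergence is quadratic [2, Theorems 4.1 and 4.2]. In this analysis the predictor can only help. The corrector supplies the linear rate, and an accepted predictor step multiplies $\mu$ by a further factor of at most one. We ask whether the same is true of the actual number of iterations: *can an accepted predictor step slow the method down, and by how much?*

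The classical complexity bounds for non-interior methods depend on the conditioning of $M$ [4], or are polynomial in $1/\epsilon$ [7]. Polynomial bounds are known for other algorithms built on smoothing. These include the interior method of Xu and Burke [11] and the recent method of Dai, Diao, Liu and Zhang [5] for symmetric cone programming. We know of no superpolynomial lower bound for the method of [2, 3] on monotone problems.

Under a mild size condition on the parameters, Hypothesis (C) below, we prove the following. (1) There are self-dual linear programs with $O(n)$-bit entries, and starting points on their central paths, for which the method needs $\Omega(2^{n/4})$ iterations. With a short corrector step, deleting the predictor lowers the count to $O(n^{3/2})$. (2) Exact centering is not essential. For a family of strictly convex quadratic programs, an exponential bound holds from every positive start with $\frac12\mu_0^2\le x_i^0y_i^0\le\mu_0^2$ and $\mu_0$ sufficiently large. (3) The second family is also exponentially hard from the start $x^0=0$ suggested in [2], provided $\mu_0$ is not exponentially large.

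Several ingredients are borrowed. Exponentially long pivoting and parametric paths go back to Klee and Minty [8], Fathi [6] and Murty [9]. We generate ours by composing tent maps, as Telgarsky [10] does for neural networks. Allamigeon, Benchimol, Gaubert and Joswig [1] bound interior point methods from below by counting line segments in a neighborhood, on data of exponential bit length. Section 4 uses an artificial variable in the manner of Ye, Todd and Mizuno [12]. The new point is that the predictor itself carries a well centered iterate to the far end of an exponentially folded part of the neighborhood.

Section 2 recalls the algorithm and treats the corrector alone. Section 3 gives a criterion for exponential behavior. Sections 4 and 5 construct the two families.

Throughout, $e$ is the vector of ones and $t_+=\max\{t,0\}$. Products, quotients and minima of vectors are componentwise. We put $\Lambda=\{(x,y):y=Mx+q\}$ and call $r(z)=\|\min\{x,y\}\|_\infty$ the *residual*. The norm $\|\cdot\|$ is arbitrary, with $n_l\|x\|_\infty\le\|x\|\le n_u\|x\|_\infty$. The function $\phi$ is concave and positively homogeneous, and for $\mu\ge0$
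$$2\min\{a,b\}-2\mu\le\phi(a,b,\mu)\le2\min\{a,b\}. \tag{1.2}$$

## 2 THE PREDICTOR-CORRECTOR ALGORITHM

The neighborhood used in [2] is the union of the slices
$$\mathcal N(\beta,\mu)=\{z\in\Lambda:\ \Phi(z,\mu)\le0,\ \|\Phi(z,\mu)\|\le\beta\mu\}.$$
For $z\in\Lambda$, $\mu>0$ and $\sigma\in(0,1]$, the *Newton point* is the point $z^+=z+\Delta z\in\Lambda$ determined by
$$\Phi(z,\mu)+\nabla\Phi(z,\mu)^T\begin{bmatrix}\Delta z\\-\sigma\mu\end{bmatrix}=0. \tag{2.1}$$
For $\sigma=1$ we call it the *predictor point*.

**The Algorithm** [2]

**Step 0** (Initialization). Select $\beta>2n_u$, numbers $\bar\sigma,\alpha_1,\alpha_2\in(0,1)$, $\mu_0>0$ and $z^0\in\mathcal N(\beta,\mu_0)$.

**Step 1** (Predictor). Compute the predictor point $z^+$ of $(z^k,\mu_k)$, and stop if it solves (1.1). Otherwise let $l\ge0$ be the least integer with
$$\|\Phi(z^+,\alpha_1^l\mu_k)\|>\beta\alpha_1^l\mu_k.$$
Put $(\hat z,\hat\mu)=(z^k,\mu_k)$ if $l=0$, and $(\hat z,\hat\mu)=(z^+,\alpha_1^{l-1}\mu_k)$ if $l\ge1$.

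**Step 2** (Corrector). Compute $\Delta z$ from (2.1) at $(\hat z,\hat\mu)$ with $\sigma=\bar\sigma$. Put
$$(z^{k+1},\mu_{k+1})=(\hat z+\lambda\Delta z,\ (1-\bar\sigma\lambda)\hat\mu),$$
where $\lambda$ is the first of $1,\alpha_2,\alpha_2^2,\dots$ that gives $\|\Phi(z^{k+1},\mu_{k+1})\|\le\beta\mu_{k+1}$. Go to Step 1.

**Remarks.**

- For $P_0$ matrices, and hence for monotone problems, each step is well defined and ends in the slice belonging to its new parameter [2, Theorem 3.1].
- The *one-factorization version* in [2] discards the predictor point when $l\le1$ and skips the corrector when $l\ge2$. Our lower bounds cover both versions.
- In [2] the start satisfies $\Phi(z^0,\mu_0)<0$. We allow equality in order to include the central path. Each theorem below also covers starts with strict inequality.

The Newton point has a simple description. Put $u=x-\frac12\Phi(z,\mu)$ and $v=y-\frac12\Phi(z,\mu)$. Then $u,v>0$, $uv=\mu^2e$, and
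$$\nabla\phi(x_i,y_i,\mu)=\frac{(2v_i,\,2u_i,\,-4\mu)}{u_i+v_i}.$$
Euler's identity for homogeneous functions turns (2.1) into
$$x^+/u+y^+/v=2(1-\sigma)e. \tag{2.2}$$
In particular, a predictor point has $x_i^+y_i^+\le0$ for every $i$. Also, by (1.2) and $\beta>2n_u$,
$$z\in\Lambda,\quad x,y>0,\quad xy\le\mu^2e\quad\Longrightarrow\quad z\in\mathcal N(\beta,\mu). \tag{2.3}$$

The next theorem is our point of comparison. It is a standard short-step estimate, close in spirit to [11].

**Theorem 2.1** *(The Corrector Alone) Let the problem be monotone and let $\bar\sigma\le1/(10\sqrt n)$. Suppose $(z,\mu)=(z^0,\mu_0)$ satisfies*
$$x,y>0,\qquad xy\le\mu^2e,\qquad\|e-xy/\mu^2\|_2\le\tfrac18. \tag{2.4}$$
*If Step 1 is deleted, then $r(z^k)\le\mu_k=(1-\bar\sigma)^k\mu_0$ for all $k$.*

**Proof.** Assume (2.4), and put $a=x/u$, $b=y/v$ and $w=e-ab=e-xy/\mu^2$. Since $\Phi\le0$, we have $0<a,b\le e$. Hence $0\le e-a\le w$ and $0\le e-b\le w$. Write $a^+=x^+/u=a+\Delta a$ and $b^+=y^+/v=b+\Delta b$. Monotonicity gives $\Delta a^T\Delta b\ge0$, so (2.2) yields
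$$\|\Delta a-\Delta b\|_2\le\|\Delta a+\Delta b\|_2\le2\|w\|_2+2\bar\sigma\sqrt n.$$
Therefore $\|a^+-b^+\|_2\le\frac38+\frac15$. With $\mu_+=(1-\bar\sigma)\mu$, equation (2.2) also gives
$$e-\frac{x^+y^+}{\mu_+^2}=\left(\frac{a^+-b^+}{2(1-\bar\sigma)}\right)^2.$$
This vector is nonnegative, and its 2-norm is at most $(0.575/1.8)^2<\frac18$. Thus $a^+b^+>0$. Since $a^++b^+>0$, both $x^+$ and $y^+$ are positive. So $(z^+,\mu_+)$ satisfies (2.4), and by (2.3) the step $\lambda=1$ is accepted. The result follows by induction, because (2.4) implies $r(z)\le\mu$. ∎

## 3 FOLDED NEIGHBORHOODS

Fix an integer $m\ge10$, and put
$$B=2^m,\qquad \mathcal T=\{z\in\Lambda:r(z)\le B^3\},\qquad f(s)=(4-4|s-2|)_+.$$
We use one hypothesis on the parameters and one on the problem.

**Hypothesis (C):** $\ \max\{\beta/n_l,\ 4n_u/(\beta-2n_u),\ 1/\alpha_1\}\le B$.

**Hypothesis (D):** There are affine functions $s_0,\dots,s_m$ on $\Lambda$ such that $s_0\ge3$ at every solution of (1.1), and
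$$|s_j-f(s_{j-1})|\le1\qquad(j=1,\dots,m)$$
at every point of $\mathcal T$ where $1\le s_0\le3$.

**Remark.** In our examples $m$ grows linearly with $n$. Hypothesis (C) therefore holds for all large $n$ whenever the three quantities grow at most polynomially. An example is any $p$-norm with $\beta=4n_u$ and $\alpha_1$ fixed. There is no condition on $\bar\sigma$ or $\alpha_2$.

We shall verify (D) by means of the following computation.

**Lemma 3.1** *If $|c-1|$, $|g-(s-2c)_+|$ and $|s'-(4s-8g-4c)_+|$ are all at most $\delta$, then*
$$\big|(4s-8g-4c)-(4-4|s-2|)\big|\le28\delta\qquad\text{and}\qquad|s'-f(s)|\le29\delta.$$

**Proof.** We have $|g-(s-2)_+|\le3\delta$ and $4s-8(s-2)_+-4=4-4|s-2|$. Both bounds follow from the triangle inequality. ∎

**Lemma 3.2** *Under (D), a polygonal path in $\mathcal T$ from a point with $s_0\le1$ to a point with $s_0\ge3$ has at least $2^m$ segments.*

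**Proof.** Pass to a subpath on which $s_0$ stays in $[1,3]$ and runs from $1$ to $3$. We claim that for each $j$ it contains $2^j+1$ successive points at which $s_j$ is alternately at most $1$ and at least $3$. For $j=0$ take the endpoints.

At the points found for $j-1$ we have $f(s_{j-1})=0$, so $s_j\le1$. Between any two consecutive ones lies a point with $s_{j-1}=2$, and there $s_j\ge3$. This proves the claim.

Thus $s_m$ makes $2^m$ alternating rises and falls. Being affine, it is monotone on each segment. ∎

The algorithm tests only the endpoint of a step. Concavity nevertheless keeps the whole step in $\mathcal T$.

**Lemma 3.3** *Let the problem be monotone and assume (C). Every step taken from $z\in\mathcal N(\beta,\mu)$ with $\mu\le B^2$, including a terminating step, is a line segment contained in $\mathcal T$.*

**Proof.** The points of the step have the form $z+t\Delta z$ with $0\le t\le1$. By concavity and (2.1),
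$$\Phi(z+t\Delta z,(1-t\sigma)\mu)\le(1-t)\Phi(z,\mu)\le0.$$
So (1.2) gives $\min\{x_i,y_i\}\le\mu$ along the step. Each endpoint is a solution or lies in a slice with parameter at most $\mu$. By (1.2), all its coordinates are at least $-\beta\mu/(2n_l)\ge-B^3$. This bound extends to the segment. ∎

**Proposition 3.1** *Let the problem be monotone and assume (C) and (D). Suppose that either*

(a) *$\mu_0\ge B^2$, and the first predictor point $z^+$ has $r(z^+)\le2$ and $s_0(z^+)\le1$; or*

(b) *$\mu_0\le B^2$ and $s_0(z^0)\le1$.*

*Then for $1\le k<2^{m-1}$ either version of the algorithm generates $z^k$ without stopping, and $z^k\in\mathcal T$ and $s_0(z^k)<3$. In case (a) the first predictor step is accepted.*

**Proof.** In case (a), $z^+$ is not a solution, by (D). For every $\mu\ge B$, (1.2) and (C) give
$$\|\Phi(z^+,\mu)\|\le n_u(4+2\mu)\le\beta\mu.$$
Hence $\alpha_1^l\mu_0<B$ in Step 1. Since $\alpha_1\mu_0\ge B$, we have $l\ge2$. Both versions therefore move to $z^+$, with a parameter below $B/\alpha_1\le B^2$.

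Start at $z^+$ in case (a) and at $z^0$ in case (b). The parameter never increases, so by Lemma 3.3 the subsequent steps form a polygonal path in $\mathcal T$. The first $k$ iterations contribute at most $2k<2^m$ segments. By Lemma 3.2, $s_0<3$ on all of them. In particular, none ends at a solution. ∎

## 4 LINEAR PROGRAMS

When $M$ is skew-symmetric, (1.1) is the optimality system of the self-dual linear program $\min\{q^Tx:Mx+q\ge0,\ x\ge0\}$.

We begin with a parametric program that iterates $f$. Its parameter is $s_0$, and its variables are $\xi=(g_1,s_1,\dots,g_m,s_m)$. Define an affine map $a$ by
$$a_{2j-1}=s_{j-1}-2,\qquad a_{2j}=4s_{j-1}-8g_j-4.$$
Its linear part $N$ with respect to $\xi$ is strictly lower triangular, with entries of modulus at most $8$. With $w_i=64^{2m-i}$, consider
$$\min\{w^T\xi:\ \xi\ge0,\ \rho:=\xi-a\ge0\}.$$
Let $\lambda$ be the multiplier of $\rho\ge0$, and put $\zeta=w-(I-N)^T\lambda$, $U=(\xi,\lambda)$ and $V=(\zeta,\rho)$. The optimality conditions are $\min\{U,V\}=0$, where
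$$V=M_0U+s_0q'+q'' \tag{4.1}$$
for a skew-symmetric matrix $M_0$ of order $4m$ and fixed vectors $q',q''$.

**Lemma 4.1** *If (4.1) holds and $\|\min\{U,V\}\|_\infty\le2^{-10}$, then $|s_j-f(s_{j-1})|\le1$ for all $j$. For each $s_0\in[1,3]$ there is an exact solution $(\bar U,\bar V)$, with entries bounded by $2^{O(m)}$ uniformly in $s_0$.*

**Proof.** Let $\delta=\|\min\{U,V\}\|_\infty$. We show by downward induction that $|\lambda_i|,|\zeta_i|\le2w_i$. If this holds for all indices beyond $i$, then
$$|\lambda_i+\zeta_i-w_i|=\Big|\sum_{l>i}N_{li}\lambda_l\Big|\le\tfrac{16}{63}w_i<\tfrac12w_i.$$
Since $\lambda_i,\zeta_i\ge-\delta$, the bound follows for $i$.

Moreover, one of $\lambda_i,\zeta_i$ exceeds $\delta$. So one of $\rho_i,\xi_i$ has modulus at most $\delta$, and the other is at least $-\delta$. Hence $|\xi_i-(a_i)_+|=|\min\{\xi_i,\rho_i\}|\le\delta$, and Lemma 3.1 applies with $c=1$.

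The program is feasible and bounded below, so an exact solution exists. For $s_0\in[1,3]$, the argument above with $\delta=0$ bounds its dual part by $2w$ and gives $0\le\xi\le4e$. ∎

**Theorem 4.1** *(Exponential Slowdown) Let $n\ge49$ be a perfect square and let $m=\lfloor(n-3)/4\rfloor$. There are a skew-symmetric $M$ and a vector $q$, with rational entries of $O(n)$ bits, and a point $z^c$ of the central path with parameter $R=2^{O(n)}$, having the following property.*

*Assume (C), and start either version of the algorithm at $(z^c,R)$, or at any sufficiently close pair allowed by Step 0. Then the first predictor step is accepted, and*
$$x_1^k<-\tfrac14\qquad\text{for }1\le k<2^{m-1}.$$

**Proof.** *The data.* Pad $M_0,q',q''$, and also $\bar U,\bar V$, with zeros so that they are indexed by $J=\{4,\dots,n\}$. With $\tau=B^{-5}$, define $p\in\mathbb Q^n$ by
$$p_1=-\sqrt n\,\frac{1-\tau^2}{1+\tau^2},\qquad p_2=\sqrt n\,\frac{2\tau}{1+\tau^2},\qquad p_i=0\quad(i\ge3).$$
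Then $p^Tp=n$, $p_1\le-6$ and $0<p_2\le B^{-4}$. For a small $\kappa>0$, define a skew-symmetric matrix $S$ by
$$S_{JJ}=M_0,\qquad S_{J1}=\frac{4\kappa}{|p_1|}q',\qquad S_{J2}=-\frac{\kappa}{p_2}q'',\qquad S_{21}=1.$$
The third column is determined by requiring all rows except the third of
$$S(e-p)=e+p \tag{4.2}$$
to hold. The third row then holds too, because both sides of (4.2) are orthogonal to $e-p$.

If $\|S_{J1}\|_1,\|S_{J2}\|_1\le1$, then (4.2) gives
$$S_{13}\le-3,\qquad|S_{23}|\le\sqrt n+1,\qquad\|S_{J3}\|_1\le\|e-M_0e\|_1+\sqrt n+2.$$
We may therefore fix a power of two $\kappa=2^{-O(n)}$ for which these bounds hold and, for all $s_0\in[1,3]$,
$$\kappa|S_{J2}^T\bar U|\le\tfrac14,\qquad\kappa|S_{J3}^T\bar U|\le\tfrac14.$$

Consider the affine set $Y=-p+S(X-p)$. It contains $(p,-p)$ and, by (4.2), also $(e,e)$. Let $R\ge1/p_2\ge B^4$ be a power of two, to be fixed below. Define $\Lambda$ by the change of units
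$$x_i=d_iX_i,\quad y_i=R^2Y_i/d_i,\qquad d_1=1/|p_1|,\quad d_2=R^2p_2,\quad d_i=R\ \ (i\ge3).$$
With $D=\operatorname{diag}(d)$, the resulting matrix $M=R^2D^{-1}SD^{-1}$ is skew-symmetric. Put
$$s_0=4(x_1+1)=4(X_1-p_1)/|p_1|,$$
and read $s_1,\dots,s_m$ from $U=X_J/\kappa$. Then
$$Y_J=\kappa(M_0U+s_0q'+q'')+S_{J2}X_2+S_{J3}X_3. \tag{4.3}$$

*The first step.* Let $z^c$ correspond to $(X,Y)=(e,e)$. It is central with parameter $R$. By (2.2), its predictor point is the unique point of $\Lambda$ with $X+Y=0$, namely $(p,-p)$. There $x_1=y_2=-1$, $y_1>0$, $x_2>0$, and all other coordinates vanish. So $r=1$ and $s_0=0$. Since the predictor point depends continuously on the start, condition (a) of Proposition 3.1 holds at and near $(z^c,R)$.

*Hypothesis (D).* Solutions have $x_1\ge0$, so $s_0\ge4$. Now take a point of $\mathcal T$ with $1\le s_0\le3$, and put $\varepsilon=B^3/R\le\frac14$. In the variables $(X,Y)$ we have:

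- $-\sqrt n\le X_1\le0$ and $Y_1\ge-\varepsilon$;
- $X_2\ge-\varepsilon$ and $Y_2\ge-\frac14$, and either $|X_2|\le\varepsilon$ or $|Y_2|\le\frac14$;
- $|\min\{X_i,Y_i\}|\le\varepsilon$ for $i\ge3$.

Skew-symmetry gives $(X-e)^T(Y-e)=0$, that is,
$$\sum_i(X_i+Y_i-X_iY_i)=n.$$
The first term is at least $-n$. For $i\ge2$, one of $X_i,Y_i$ has modulus at most $\frac14$, and the other, say $Z_i$, is at least $-\frac14$. The $i$th term is therefore at least $\frac34|Z_i|-1$. It follows that $|X_i|,|Y_i|\le4n$ for $i\ge2$.

Next compare with the point $(\bar X,\bar Y)$ of the affine set given by $\bar X=(X_1,0,0,\kappa\bar U)$, where $\bar U$ belongs to the same $s_0$. By (4.3), $\bar Y_J=\kappa\bar V$. Since $X_1-p_1\ge\frac32$,
$$\bar Y_2=-p_2+(X_1-p_1)-\kappa S_{J2}^T\bar U\ge1,$$
$$\bar Y_3=-S_{13}(X_1-p_1)+S_{23}p_2-\kappa S_{J3}^T\bar U\ge1.$$
Thus the pairs $(\bar X_i,\bar Y_i)$ with $i\ge2$ are nonnegative and complementary. The identity $(X-\bar X)^T(Y-\bar Y)=0$ becomes
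$$\sum_{i\ge2}(\bar Y_iX_i+\bar X_iY_i)=\sum_{i\ge2}X_iY_i.$$
The right side is at most $4n^2\varepsilon+\frac14|X_2|$. For the left side, use $X_i\ge|X_i|-2\varepsilon$ for $i\ge2$ and $Y_J\ge-\varepsilon e$. It is at least
$$|X_2|+|X_3|-2\varepsilon\sum_{i\ge2}(\bar X_i+\bar Y_i).$$
Hence $|X_2|+|X_3|\le2^{O(n)}\varepsilon$, and (4.3) gives
$$\|\min\{U,\ M_0U+s_0q'+q''\}\|_\infty\le2^{O(n)}\varepsilon.$$
The factors $2^{O(n)}$ depend neither on $R$ nor on the point. So some $R=2^{O(n)}$ makes the right side at most $2^{-10}$, and Lemma 4.1 proves (D).

Proposition 3.1 now gives $s_0(z^k)<3$, which means $x_1^k<-\frac14$. The formulas above produce entries of $O(n)$ bits. ∎

**Corollary 4.1** *In Theorem 4.1 take $\bar\sigma=1/(10\sqrt n)$. From $(z^c,R)$, the algorithm needs $\Omega(2^{n/4})$ iterations to reach $r\le\frac14$. With Step 1 deleted, it needs $O(n^{3/2})$.*

**Proof.** The first claim is Theorem 4.1. By Theorem 2.1, $\lceil10\sqrt n\ln(4R)\rceil$ corrector steps suffice. ∎

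## 5 STRICTLY CONVEX QUADRATIC PROGRAMS

The preceding example relies on an exact cancellation at one central point. We now replace cancellation by damping. Along a chain of conditions $\xi_i=(\xi_{i-1})_+$, the solution passes a positive value on unchanged. The predictor point of a nearly central start with large $\mu_0$ shrinks it by a constant factor at each link. Two long chains therefore hide the tent maps from the first acceptance test.

Let $m\ge10$, $h=74m$, $n=2h+2m=150m$, $K=B^4$ and $\gamma=2^{-10n}$. Split the indices into
$$I_1=\{1,\dots,h\},\qquad I_2=\{h+1,\dots,2h\},\qquad J=\{2h+1,\dots,n\}.$$
For $\xi\in\mathbb R^n$, write $\xi_J=(g_1,s_1,\dots,g_m,s_m)$, $s_0=\xi_h/K$ and $c=\xi_h-\xi_{2h}$. Define $a=N\xi+b$ by
$$a_1=4K,\qquad a_{h+1}=\xi_h-1,\qquad a_i=\xi_{i-1}\ \text{ for the other } i\le2h,$$
$$a_{2h+2j-1}=s_{j-1}-2c,\qquad a_{2h+2j}=4s_{j-1}-8g_j-4c.$$
The matrix $N$ is strictly lower triangular. Its entries have modulus at most $8$, and its absolute row sums are at most $20$.

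Define weights by $\omega_n=K$ and
$$\omega_i=2^{10}\omega_{i+1}\quad(2h<i<n),\qquad\omega_i=\omega_{i+1}/\gamma\quad(i\le2h).$$
Let $d_i$ be $4K\omega_i^2$ on $I_1$, $1$ on $I_2$, and $\omega_i$ on $J$. With $\Omega=\operatorname{diag}(\omega)$, $D=\operatorname{diag}(d)$ and $A=I-N$, set
$$M=D^{-1}A^T\Omega^2AD^{-1},\qquad q=-D^{-1}A^T\Omega^2b,\qquad\bar\mu=2^8K\omega_1. \tag{5.1}$$
Then $M$ is symmetric positive definite. The number $\bar\mu$ and all entries of $M$ and $q$ are dyadic rationals of $O(n^2)$ bits.

For $z\in\Lambda$, put $\xi=D^{-1}x$, $\eta=\Omega^{-2}Dy$ and $\rho=\xi-a$. Thus
$$y_i=\frac{\eta_i}{4K}\ \text{ on } I_1,\qquad(x_i,y_i)=(\xi_i,\omega_i^2\eta_i)\ \text{ on } I_2,\qquad(x_i,y_i)=\omega_i(\xi_i,\eta_i)\ \text{ on } J.$$
The equation $y=Mx+q$ becomes
$$\xi-\eta=a+\chi,\qquad\text{where}\quad\chi_i=\sum_{j>i}N_{ji}(\omega_j/\omega_i)^2\rho_j. \tag{5.2}$$
We first show that the feedback term $\chi$ is negligible on the two chains.

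**Lemma 5.1** *If $z\in\mathcal T$, or if $z\in\Lambda$ and $xy\le0$, then $|\chi_i|\le\gamma$ for $i\le2h$.*

**Proof.** Let $P=4KB^3$. In $\mathcal T$, one of $|\xi_i|,|\eta_i|$ is at most $P$. If $x_iy_i\le0$, then $|\xi_i|\le|\xi_i-\eta_i|$. In both cases $|\xi_i|\le|a_i|+|\chi_i|+P$.

In the norm $\|\xi\|_*=\max_i64^{-i}|\xi_i|$ we have
$$\|a\|_*\le\tfrac13\|\xi\|_*+P,\qquad\|\rho\|_*\le\tfrac43\|\xi\|_*+P,\qquad\|\chi\|_*\le8\sum_{l\ge1}2^{-14l}\|\rho\|_*\le2^{-10}\|\rho\|_*.$$
Hence $\|\xi\|_*\le\frac12\|\xi\|_*+3P$, and so $\|\rho\|_*\le9P\le2^n$. Thus $\|\rho\|_\infty\le2^{7n}$. For $i\le2h$ this gives $|\chi_i|\le8n\gamma^22^{7n}\le\gamma$. ∎

**Lemma 5.2** *Let $z\in\mathcal T$.*

(i) *If $s_0\le3$, then $\min_iy_i\le-1/(4n)$.*

(ii) *If $1\le s_0\le5$, then $x_i>0$ on $I_2$ and $\|\chi_J\|_\infty\le2^{-9}$. Moreover, each triple $(s,g,s')=(s_{j-1},g_j,s_j)$ satisfies the assumptions of Lemma 3.1 with $\delta=2^{-9}$.*

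*In particular, (D) holds.*

**Proof.** (i) We have $\sum_{i\in I_1}\rho_i=\xi_h-4K\le-K$. So some $i\in I_1$ has
$$\eta_i=\rho_i-\chi_i\le-K/h+\gamma\le-K/n.$$

(ii) On $I_2$ we have $\eta_i\ge-B^3/\omega_i^2\ge-\gamma$, so $\rho_i\ge-2\gamma$. Therefore
$$x_i=\xi_h-1+\sum_{l=h+1}^i\rho_l\ge K-2>B^3.$$
Since $z\in\mathcal T$, this forces $|y_i|\le B^3$. Hence $|\rho_i|\le2\gamma$ on $I_2$, and $|c-1|\le n\gamma\le2^{-10}$.

Let $Q=\|\rho_J\|_\infty$ and $\delta=2^{-10}+2^{-16}Q$. On $J$ we have $|\chi_i|\le2^{-16}Q$ and, by (5.2),
$$|\xi_i-(a_i+\chi_i)_+|=|\min\{\xi_i,\eta_i\}|\le B^3/K\le2^{-10}.$$
Thus $|\xi_i-(a_i)_+|\le\delta$, and Lemma 3.1 applies with this $\delta$.

Since $0\le f\le4$, we obtain $|s_j-2|\le3+29\delta$ for $0\le j\le m$. Lemma 3.1 then gives $|a_i|\le8+144\delta$ on $J$. As $|\rho_i|\le|a_i|+\delta$, it follows that $Q\le8+145\delta$. Substituting the definition of $\delta$ yields $Q\le9$, and so $\delta\le2^{-9}$. ∎

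**Lemma 5.3** *Suppose $z^0\in\Lambda$ and*
$$\mu_0\ge\bar\mu,\qquad x^0,y^0>0,\qquad\tfrac12\mu_0^2e\le x^0y^0\le\mu_0^2e. \tag{5.3}$$
*Then the predictor point $z^+$ of $(z^0,\mu_0)$ has $r(z^+)\le1$ and $s_0(z^+)\le1$.*

**Proof.** Let $G=\Omega N\Omega^{-1}$ and $H=(I-G)^T(I-G)$. Since $\|G\|_\infty\le20\cdot2^{-10}$ and $\|G^T\|_\infty\le9\cdot2^{-10}$, we have $\|H-I\|_\infty\le\frac1{32}$. On $\Lambda$,
$$\Omega\eta=(I-G)^T\Omega\rho=H\Omega\xi-(I-G)^T\Omega b. \tag{5.4}$$
The last term has $\infty$-norm at most $8K\omega_1\le\mu_0/32$.

*The Newton equation.* Put $X=\Omega\xi^0$ and $Y=\Omega\eta^0$, so that $XY=x^0y^0$. By (5.4),
$$\|X-Y\|_\infty\le(\|X\|_\infty+\mu_0)/32.$$
Since $\min\{X_i,Y_i\}\le\mu_0$, we get $\|X\|_\infty\le\frac{33}{31}\mu_0$, and then $\|X-Y\|_\infty\le\mu_0/15$. Also $\max\{X_i,Y_i\}\ge\mu_0/\sqrt2$. Hence $\eta_i^0/\xi_i^0\in[\frac23,\frac32]$.

In (2.2), the ratios $u_i/x_i^0$ and $v_i/y_i^0$ are at least $1$, and their product is at most $2$. From now on, unmarked variables refer to $z^+$. Equation (2.2) reads
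$$\eta_i=-\theta_i\xi_i,\qquad\theta_i=\frac{v_i/y_i^0}{u_i/x_i^0}\cdot\frac{\eta_i^0}{\xi_i^0}\in[\tfrac13,3].$$
With $\pi_i=1/(1+\theta_i)\in[\frac14,\frac34]$, equation (5.2) gives
$$\xi_i=\pi_i(a_i+\chi_i),\qquad\eta_i=-(1-\pi_i)(a_i+\chi_i). \tag{5.5}$$

*The chains.* By Lemma 5.1 and (5.5),
$$|\xi_i-4K\pi_1\cdots\pi_i|\le3\gamma\ \text{ on } I_1,\qquad|\xi_i-(\xi_h-1)\pi_{h+1}\cdots\pi_i|\le3\gamma\ \text{ on } I_2.$$
Each product of the $\pi$'s here is at least $4^{-h}>6\gamma$. A product of $h$ of them is at most $(3/4)^{74m}\le B^{-30}$.

On $I_1$ we therefore have $0<\xi_i\le4K$, and $\xi_h\le5B^{-26}$. In particular $s_0\le1$. By (5.5), $-4K\le\eta_i<0$, so $-1\le y_i<0<x_i$.

On $I_2$ we have $-1\le\xi_i<0$, so $-1\le x_i<0<y_i$. Also $|\xi_{2h}|\le5B^{-26}$.

*The block $J$.* Since $G$ is lower triangular, (5.4) gives
$$y_J=H_{JJ}x_J-(I-G_{JJ})^Tp,\qquad p_j=\omega_j(N_{jh}\xi_h+N_{j,2h}\xi_{2h}).$$
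On $J$ we have $\omega_j\le B^{24}$ and $|N_{jh}|,|N_{j,2h}|\le4$. So $\|p\|_\infty\le40B^{-2}$. Because $x_jy_j\le0$,
$$|x_j|+|y_j|=|x_j-y_j|\le\tfrac1{32}\|x_J\|_\infty+2\|p\|_\infty.$$
Taking the maximum over $j\in J$ gives $|x_j|+|y_j|\le3\|p\|_\infty\le1$. ∎

**Theorem 5.1** *(A Robust Lower Bound) Let $n=150m$ with $m\ge10$. The problem (5.1) satisfies Hypotheses (A) and (B) of [2], and its unique solution is strictly complementary.*

*Assume (C). Let the start $z^0\in\mathcal N(\beta,\mu_0)$ satisfy either (5.3) or*
$$\mu_0\le4^m,\qquad\|x^0\|_\infty\le4^m. \tag{5.6}$$
*Then, for either version of the algorithm,*
$$\min_iy_i^k\le-\frac1{4n}\qquad\text{and}\qquad\mu_k\ge\frac{n_l}{2n\beta}\qquad\text{for }1\le k<2^{m-1}.$$

**Proof.** Under (5.3), Lemma 5.3 gives case (a) of Proposition 3.1. Under (5.6), we have $s_0(z^0)=x_h^0/(d_hK)\le1$, which gives case (b). The bound on $y^k$ now follows from Lemma 5.2(i). The bound on $\mu_k$ follows from $y_i^k\ge-\beta\mu_k/(2n_l)$.

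A positive definite matrix is an $R_0$ matrix, so (A) holds by [2, Lemma 2.1]. The Jacobians in (B) belong to the compact family
$$\begin{bmatrix}M&-I\\ \Theta&2I-\Theta\end{bmatrix},\qquad\Theta\text{ diagonal},\quad0\le\Theta\le2I.$$
A null vector $(x,y)$ of such a matrix has $y=Mx$ and $xy\le0$, and is therefore zero. This proves (B).

At the solution, (5.2) gives $\xi=(a+\chi)_+$. Hence $|\xi_i-4K|\le n\gamma$ on $I_1$, so Lemma 5.2(ii) applies. In particular $x_i>0$ on $I_1\cup I_2$. We have $|s_0-2|\ge\frac32$. If $|s_{j-1}-2|\ge\frac32$, then $|s_j|\le29\cdot2^{-9}$, so $|s_j-2|\ge\frac32$ as well. By Lemma 3.1, $|a_i|>1>|\chi_i|$ on $J$. Thus $\xi_i\ne\eta_i$ there, and the solution is strictly complementary. ∎

**Remarks.**

- Condition (5.3) includes the entire central path beyond $\bar\mu$. From its point with $\mu_0=\bar\mu$, the corrector alone with $\bar\sigma=1/(10\sqrt n)$ reaches $r<1/(4n)$ in $O(n^{5/2})$ iterations.
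- Setting $x=0$ in (5.2) shows that $\min_iq_i=-1$. So the start $(0,q)$ with $\mu_0=1$ is allowed whenever $\beta\ge4n_u$, and it satisfies (5.6).
- In the centered cases, only the first predictor step is analyzed. Afterwards, Lemma 3.2 bounds every method that moves along line segments in $\mathcal T$. Deleting all later predictor steps therefore does not remove the slowdown.
- Both examples exploit the dependence of the acceptance test on the units of $x_i$ and $y_i$. Indeed, the matrix (5.1) is a diagonal scaling of $H$, which is close to the identity. We make no claim about variants that rescale the problem or allow $\mu$ to increase.
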